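# Combining ordered subset and momentum acceleration in cross-entropy reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $P$ be a nonnegative matrix with $J$ columns and no zero row or column, and let $y$ be a positive vector with sum $y_+$. We give randomized row-action algorithms that minimize $KL(y,Px)$ or $KL(Px,y)$, whether or not $y=Px$ is consistent. Each converges almost surely to the minimizer nearest the starting vector in a weighted cross-entropy of the user's choice. Up to logarithmic factors, an expected error of $\varepsilon y_+$ costs $\varepsilon^{-1/2}$ passes through any such matrix. If $P$ is a zero-one matrix made of $N$ views, each of which partitions the pixels, the cost falls to $1+(N\varepsilon)^{-1/2}$ passes, so the gains from ordered subsets and from momentum multiply. The algorithms visit a row more often when its forward projection is too large. We also prove that the two gains cannot be multiplied by methods that project whole views and treat indistinguishable pixels and rows alike. For up to a constant times $N$ passes, no such method improves on the worst case of randomly ordered, averaged OSEM on consistent data by more than a logarithmic factor.**

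***Index Terms*—acceleration, block-iterative algorithms, image reconstruction, ordered subsets, Poisson likelihood.**

## I. Introduction

Reconstruction in emission tomography calls for an approximate nonnegative solution of a large system $y=Px$. The *expectation maximization maximum likelihood* (EMML) method and the *simultaneous multiplicative algebraic reconstruction technique* (SMART) find one, but slowly. The usual remedy is to work with one block of equations at a time, as in the *ordered subset* EM algorithm (OSEM) [2] and the row-action method MART [3]. Byrne [1] showed how the resulting gain depends on the scaling of the steps. His convergence theorems require consistent data. A second remedy is momentum. In this paper we ask whether the two gains can be had together, with convergence for all data and with no condition number in the bound.

For positive $a$ and $b$ put $KL(a,b)=a\log(a/b)+b-a$, with $KL(0,b)=b$ and $KL(a,0)=+\infty$. For vectors we sum over the entries. Throughout, $P$ is a nonnegative $I$ by $J$ matrix with no zero row or column, $J\ge2$, and $y$ is positive. We write $s_j=\sum_iP_{ij}$ and $y_+=\sum_iy_i$. Minimizing $KL(y,Px)$ over $x\ge0$ maximizes the Poisson likelihood and is the goal of EMML. The goal of SMART is to minimize $KL(Px,y)$.

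Let $d_i$ be the number of nonzero entries in row $i$, and let $Z=\sum_id_i$. Processing row $i$ once is charged $d_i$ units of *work*, and $Z$ units make one *pass*.

The ideal setting for ordered subsets is what we shall call an *$N$-view system*. Its entries are zero or one, and its rows fall into disjoint blocks, or *views*, $B_1,\dots,B_N$, with each pixel lying in exactly one row of each view.

From a uniform start, $k$ steps of EMML leave an error of at most $y_+(\log J)/k$ [4], [5]. For a consistent $N$-view system, OSEM in random order divides this bound by $N$, as we recall in Section V. Momentum might be expected to replace $k$ by $k^2$. The table gives the number of passes needed for error $\varepsilon y_+$ on an $N$-view system, without logarithmic factors.

| Method | Data | Passes |
|---|---|---|
| EMML | any | $1/\varepsilon$ |
| OSEM, random order, averaged | consistent | $1/(N\varepsilon)$ |
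| Any simultaneous method with rate $1/k^2$ | | $1/\sqrt\varepsilon$ |
| Section II | any | $1+1/\sqrt{N\varepsilon}$ |

Section II presents the algorithms and states their properties for general $P$. Sections III, IV and VI contain the proofs. Section V shows that the last line of the table is out of reach of the usual ordered subset methods, however their parameters are chosen.

## II. The accelerated MART and EM-MART

Choose a positive vector $x^0$, positive weights $\gamma_j$ and a starting time $t_0>0$. Let

$$D(x,z)=\sum_{j=1}^J\gamma_j^{-1}KL(x_j,z_j),\qquad m_i=\max_j\gamma_jP_{ij}.$$

The number $1/m_i$ is the rescaling factor recommended in [1] for the block $\{i\}$.

The algorithms are most easily described in continuous time $t\ge t_0$. Lemma 4.1 shows how to carry them out exactly. They maintain an image $z(t)$, with $z(t_0)=x^0$, and report the average

$$x(t)=\frac1t\Big(t_0x^0+\int_{t_0}^tz(\tau)\,d\tau\Big).\tag{2.1}$$

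Row $i$ stores four numbers $p_i,g_i,\alpha_i,\rho_i$, which change only when the row is *refreshed*. A refresh at time $t$ first sets $p_i=(Px(t))_i$. It then sets $g_i$ and $\alpha_i$ according to the function $f$ being minimized.

**Accelerated EM-MART**, for $f(x)=KL(y,Px)$:

$$g_i=y_i/p_i-1,\qquad\alpha_i=y_i/p_i.\tag{2.2}$$

**Accelerated MART**, for $f(x)=KL(Px,y)$:

$$g_i=\log(y_i/p_i),\qquad\alpha_i=1.\tag{2.3}$$

Finally, it sets

$$\rho_i=64/t+8\sqrt{\alpha_im_i/t}.\tag{2.4}$$

Call $w_i=(Pz)_i/p_i$ the *load* on row $i$. Both algorithms follow three rules.

1) All rows are refreshed at the times $t_0,2t_0,4t_0,\dots$.

2) Row $i$ is *visited* at random times, with instantaneous rate

$$R_i=\rho_i(1+w_i).\tag{2.5}$$

A visit at time $t$ makes the replacement

$$z_j\leftarrow z_j\exp(\gamma_jP_{ij}\lambda_i),\qquad\lambda_i=\frac{16\alpha_i}{t\rho_i^2}\,\frac{1-w_i}{(1+w_i)^2},\tag{2.6}$$

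and then refreshes row $i$.

3) Between visits,

$$\frac{dz_j}{dt}=\gamma_jz_j\sum_{i=1}^IP_{ij}g_i.\tag{2.7}$$

In either case $f$ has minimizers over $x\ge0$, and by strict convexity they share one forward projection. This projection is positive, because $KL(y_i,\cdot)$ is infinite at zero and $KL(\cdot,y_i)$ has slope $-\infty$ there. Let $x^*$ be the unique minimizer of $f$ for which $D(x,x^0)$ is least.

**Theorem 2.1:** For both algorithms, and for all choices of $x^0$, $\gamma_j$ and $t_0$, there are almost surely finitely many visits in each bounded time interval. For all $t\ge t_0$,

$$\mathbb E f(x(t))-f(x^*)\le\frac{D(x^*,x^0)+t_0\big(f(x^0)-f(x^*)\big)}{t}.\tag{2.8}$$

Moreover, $x(t)$ converges almost surely to $x^*$.

Thus there is no limit cycle in the inconsistent case. The dependence of the limit on $x^0$ is explicit for the likelihood problem as well.

The acceleration comes from the fact that the work needed to reach time $t$ grows only like $\sqrt t$, apart from logarithms. For the choice $\gamma_j=1/s_j$ define

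$$\Gamma=\max\Big\{\sum_{i=1}^Id_i\sqrt{m_iv_i}\ :\ v\ge0,\ P^Tv\le s\Big\}.\tag{2.9}$$

This number depends on $P$ alone.

**Theorem 2.2:** Let $0<\varepsilon\le1$, $\gamma_j=1/s_j$ and $x_j^0=y_+/(Js_j)$. Take $t_0=1/J$ for the accelerated EM-MART, and $t_0=1/\big(J+\log(y_+/\min_iy_i)\big)$ for the accelerated MART. Put

$$T=(2+\log J)/\varepsilon,\qquad\Lambda=\log(T/t_0).$$

Then $\mathbb E f(x(T))-f(x^*)\le\varepsilon y_+$. The expected work up to time $T$ is

$$O\big(Z\Lambda^{3/2}+\Gamma\sqrt T\big)\tag{2.10}$$

for the accelerated EM-MART, and $O\big(\Lambda(Z+\Gamma\sqrt T)\big)$ for the accelerated MART. The implied constants are absolute. Each unit of work takes $O(\log(I+J))$ operations in exact real arithmetic.

The constraint in (2.9) forces $m_iv_i\le1$, so $\Gamma\le Z$ for every $P$. For a second bound let $c_i=\sum_jP_{ij}/s_j$, and let $r_i=d_im_i/c_i$ be the ratio of the largest of the nonzero numbers $P_{ij}/s_j$ in row $i$ to their mean. Let $r=\sum_id_ir_i/Z$. The constraint gives $\sum_ic_iv_i\le J$, and $d_i\sqrt{m_iv_i}=\sqrt{d_ir_i}\sqrt{c_iv_i}$. By the Cauchy–Schwarz inequality,

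$$\Gamma\le\min\big\{Z,\sqrt{rJZ}\big\}.\tag{2.11}$$

When $r$ is bounded, the gain over a simultaneous method with rate $1/k^2$ is therefore the square root of the mean number of rows that see a pixel, apart from logarithms and the first term in (2.10). For an $N$-view system we have $r=1$ and $Z=NJ$.

**Corollary 2.1:** For every $N$-view system and every positive $y$, the accelerated EM-MART attains expected error $\varepsilon y_+$ in an expected number of passes of order

$$\log^{3/2}(J/\varepsilon)+\sqrt{\frac{\log J}{N\varepsilon}}.$$

The constants in (2.4) and (2.6) were chosen to keep the proofs short. We make no claim about observed running times.

Let us compare these results with earlier work. Kim, Ramani and Fessler [6] combined ordered subsets with momentum in X-ray tomography and observed large gains, without a general convergence guarantee. For Euclidean smooth problems the combination is well understood [7], [8], and sampling in proportion to square roots of smoothness constants appears in [7]. A convergent stochastic primal-dual method for Poisson data is given in [9]. The bounds in [7]–[9] contain Euclidean distances and Lipschitz or operator constants, which $y_+$ and $\log J$ do not control.

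In the cross-entropy setting, relative smoothness alone permits no rate better than $1/k$ [10]. Accelerated forms of SMART are studied in [11], where the rate $1/k^2$ could not be certified. For the dual of the likelihood problem with equal $y_i$, the method of [12] needs about $1/\varepsilon$ passes. Acceleration free of condition numbers is known for the related packing and covering linear programs [13], [14].

Several of our ingredients are borrowed. If all rows were refreshed continually and (2.6) were omitted, (2.1) and (2.7) would be the accelerated mirror descent flow of [15]. The analysis of momentum with updates at Poisson times comes from [16]. Refreshing row sums at random as they grow is used for linear programs in [17]. The step that is new here, to our knowledge, is the use of the load-dependent rate (2.5) together with the correction (2.6).

## III. The rate of convergence

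Let $h(a)=KL(1,a)$ for the accelerated EM-MART and $h(a)=KL(a,1)$ for the accelerated MART. Write $f(x)=\sum_if_i((Px)_i)$. In both cases direct substitution gives

$$f_i(p_ia)=f_i(p_i)-g_ip_i(a-1)+\alpha_ip_ih(a).\tag{3.1}$$

**Lemma 3.1:** For $a\ge1/2$, $a^*>0$, $w\ge0$ and $|\theta|\le1/2$,

$$h(a)+h'(a)(w-a)\le(w-1)\log a,\tag{3.2}$$

$$\theta(a^*-1)-h(a^*)\le\theta^2,\tag{3.3}$$

$$\theta\log a-h(a)\le\theta^2.\tag{3.4}$$

**Proof:** The left side of (3.2) is either $w(1-1/a)-\log a$ or $w\log a-(a-1)$, and $1-1/a\le\log a\le a-1$.

The maximum over $a^*$ of the left side of (3.3) is either $-\theta-\log(1-\theta)$ or $e^\theta-1-\theta$. Both are at most $\theta^2$.

Finally, $h(e^u)$ is the integral from $0$ to $u$ of either $e^v-1$ or $ve^v$. Hence $h(e^u)\ge u^2/4$ for $u\ge-\log2$, which gives (3.4). ∎

Put

$$a_i=\frac{(Px)_i}{p_i},\qquad a_i^*=\frac{(Px^*)_i}{p_i},\qquad\phi_i=\frac{w_i-1}{w_i+1},\qquad\eta_i=\frac{16}{t\rho_i}.$$

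The last refresh of row $i$ took place between $t/2$ and $t$, and $tx(t)$ is increasing. With (2.4)–(2.6) this gives

$$a_i\ge\tfrac12,\qquad\eta_i\le\tfrac14,\qquad m_i|\lambda_i|\le\frac{\eta_i\alpha_im_i}{\rho_i}\le\tfrac14,\qquad R_i\lambda_i=-\eta_i\alpha_i\phi_i.\tag{3.5}$$

We follow the nonnegative quantity

$$\mathcal E=D(x^*,z)+t\big(f(x)-f(x^*)\big)+t\sum_{i=1}^I\alpha_ip_ih(a_i).\tag{3.6}$$

The last sum measures how far out of date the stored values are. A refresh of row $i$ sets its $i$th term to zero, so rule 1 cannot increase $\mathcal E$.

Let $\mathcal G$ be the expected rate of change of $\mathcal E$ under rules 2 and 3. That is, $\mathcal G$ is the derivative of $\mathcal E$ between visits, plus the sum over $i$ of $R_i$ times the jump caused by a visit to row $i$. The rest of the analysis rests on the next inequality.

**Lemma 3.2:** At all times

$$\mathcal G\le-\frac14\sum_{i=1}^I\alpha_ip_i\eta_i(1+w_i)\phi_i^2.\tag{3.7}$$

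**Proof:** Between refreshes we have $(ta_i)'=w_i$, so

$$(th(a_i))'=h(a_i)+h'(a_i)(w_i-a_i).$$

From (2.7),

$$D(x^*,z)'=\sum_ig_ip_i(w_i-a_i^*).$$

From (3.1),

$$\big(t(f(x)-f(x^*))\big)'=\sum_i\Big(-g_ip_i(w_i-a_i^*)+\alpha_ip_i\big[(th(a_i))'-h(a_i^*)\big]\Big).$$

The terms containing $g_i$ cancel. By (3.2),

$$\mathcal E'\le\sum_i\alpha_ip_i\big[2(w_i-1)\log a_i-h(a_i^*)\big].\tag{3.8}$$

Now consider a visit to row $i$. Since $e^u\le1+u+u^2$ for $|u|\le1/4$, the step (2.6) changes $D(x^*,z)$ by

$$\sum_j\gamma_j^{-1}z_j\big(e^{\gamma_jP_{ij}\lambda_i}-1\big)-\lambda_i(Px^*)_i\le\lambda_ip_i(w_i-a_i^*)+\lambda_i^2m_ip_iw_i.$$

Multiply by $R_i$, and use (3.5) and $w_i/R_i\le1/\rho_i$. The result is at most

$$\alpha_ip_i\big[-\eta_i\phi_i(w_i-a_i^*)+\tfrac14\eta_i\phi_i^2\big].\tag{3.9}$$

The refresh that follows contributes

$$-R_it\alpha_ip_ih(a_i)=-\alpha_ip_i(1+w_i)\frac{16}{\eta_i}h(a_i).\tag{3.10}$$

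Add the contributions of row $i$ to (3.8)–(3.10), divide by $\alpha_ip_i$ and drop the subscript. Because $w-1=(1+w)\phi$, we obtain

$$\big[\eta\phi(a^*-1)-h(a^*)\big]+(1+w)\frac{16}{\eta}\Big[\frac{\eta\phi}{8}\log a-h(a)\Big]+\frac{\eta\phi^2}4-\eta(1+w)\phi^2.$$

By (3.3), (3.4) and $\eta\le1/4$, each of the first three terms is at most $\eta(1+w)\phi^2/4$. This proves (3.7). ∎

Fix $t$ and $H>\mathcal E(t_0)$, and stop the process when $\mathcal E$ first exceeds $H$. Up to that moment and up to time $t$, the image $z$ is bounded and $p_i\ge t_0(Px^0)_i/t$. The rates and the jumps are therefore bounded by constants. So the stopped process has finitely many visits, and Dynkin's formula applies to it.

By (3.7) the stopped $\mathcal E$ is a nonnegative supermartingale. The probability that it ever exceeds $H$ is thus at most $\mathcal E(t_0)/H$. Letting $H\to\infty$, we find that the process is defined for all time and that $\sup_t\mathcal E(t)<\infty$, almost surely. Fatou's lemma gives

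$$\mathbb E\,\mathcal E(t)+4\,\mathbb E\int_{t_0}^t\sum_i\frac{\alpha_ip_i\phi_i^2}{\tau\rho_i}\,d\tau\le\mathcal E(t_0).\tag{3.11}$$

Since $\mathcal E(t_0)$ is the numerator in (2.8), that inequality follows. The convergence of $x(t)$ is proved in Section VI.

The proof shows what each parameter does. Using out-of-date values in (2.7) costs about $(w_i-1)^2/(tR_i)$. With a fixed rate of visits this would be quadratic in a large load, whereas the gain from a multiplicative step is only linear in it. The factor $1+w_i$ in (2.5) removes the mismatch.

The square root in (2.4) then makes the visits frequent enough that the required correction has size at most a constant times $1/m_i$. Indeed, for large $t$ and $w_i$ near one, $\lambda_i$ is close to $\frac1{16}m_i^{-1}\log(p_i/(Pz)_i)$. This is a rescaled MART step, with fixed relaxation, toward the target $p_i$ in place of $y_i$.

## IV. The cost of the algorithms

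We count arithmetic operations, comparisons, square roots, exponentials, logarithms and uniform random numbers at unit cost. Let $K_i$ be the number of refreshes of row $i$ up to time $T$. The work is then $W=\sum_id_iK_i$.

**Lemma 4.1:** The vector $x(T)$ can be generated exactly in $O(W\log(I+J))$ operations.

**Proof:** We use an event queue, as in [18]. Between changes to the rows that contain pixel $j$, equation (2.7) makes $z_j$ an exponential function of time. We store its growth rate, together with the values of $z_j$ and $tx_j$ at the last change. Their current values are then available in $O(1)$ operations.

Write $R_i=\rho_i+\sum_jC_{ij}z_j$, where $C_{ij}=\rho_iP_{ij}/p_i$. For each $j$ keep the nonzero $C_{ij}$ in a binary tree of partial sums, with total $C_j$.

Give row $i$ a clock of rate $\rho_i$ that triggers a visit to that row. Give pixel $j$ a clock of rate $C_jz_j(t)$ that triggers a visit to row $i$ with probability $C_{ij}/C_j$. Together these produce the rates (2.5). The next ring of a clock is found by equating its integrated rate to a standard exponential variable. This equation is solved in closed form, and if it has no solution the clock does not ring. Keep the ring times in a heap.

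A visit or refresh of row $i$ affects only that row and its $d_i$ pixels. Updating their trees and redrawing their clocks takes $O(d_i\log(I+J))$ operations. ∎

To count the refreshes, let $Y_i(t)=t(Px(t))_i$, which is continuous and increasing. Let $\nu_i(t)$ be the value that $t\rho_i$ would take on a refresh at time $t$. Thus

$$\nu_i(t)=64+8t\sqrt{m_iy_i/Y_i(t)}\qquad\text{or}\qquad\nu_i(t)=64+8\sqrt{m_it},$$

for the accelerated EM-MART and the accelerated MART, respectively. Define

$$\ell_i=\int_{t_0}^T\nu_i(t)\Big(\frac{dt}t+\frac{dY_i}{Y_i}\Big).$$

**Lemma 4.2:** We have $\mathbb EK_i\le2\big(1+\log_2(T/t_0)+\mathbb E\ell_i\big)$.

**Proof:** The process may be realized as follows. At each refresh, row $i$ draws a new standard exponential variable $\xi$. It is visited when the integral of $R_i$ since that refresh reaches $\xi$, unless rule 1 refreshes it first.

If the refresh occurs at time $\tau$, then $p_i=Y_i(\tau)/\tau$. Since $Y_i'=(Pz)_i$, the integral of $R_i$ up to time $t$ equals

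$$\nu_i(\tau)\Big[\Big(\frac t\tau-1\Big)+\Big(\frac{Y_i(t)}{Y_i(\tau)}-1\Big)\Big].$$

While this is at most one, both $t/\tau$ and $Y_i(t)/Y_i(\tau)$ lie in $[1,65/64]$, and so $\nu_i(t)\ge(64/65)^{1/2}\nu_i(\tau)$. An interval between refreshes that ends in a visit therefore contributes at least $(64/65)^{3/2}\min(\xi,1)$ to $\ell_i$.

At most $1+\log_2(T/t_0)$ of the $K_i$ intervals end in another way, that is, by rule 1 or at time $T$. Hence

$$\sum_{k=1}^{K_i}\min(\xi_k,1)\le1+\log_2(T/t_0)+(65/64)^{3/2}\ell_i.$$

The event $K_i\ge k$ is independent of $\xi_k$. So the left side has expectation $(1-e^{-1})\mathbb EK_i$, and the lemma follows. ∎

**Proof of Theorem 2.2:** Differentiating $f(cx^*)$ at $c=1$ gives $\sum_js_jx_j^*=y_+$ for $KL(y,Px)$, and $\sum_js_jx_j^*=y_+-f(x^*)$ for $KL(Px,y)$. In both cases $x^*\le Jx^0$ and $D(x^*,x^0)\le y_+(1+\log J)$.

The difference $f(x^0)-f(x^*)$ is at most $y_+\log J$ in the first case and $y_+\log(y_+/\min_iy_i)$ in the second. Thus $\mathcal E(t_0)\le y_+(2+\log J)$, and the error bound follows from (2.8).

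From $KL(a,b)\ge b/2-a$ and (3.11) we get $s_j\mathbb Ez_j(t)\le y_+(6+2\log J)$. Therefore

$$\mathbb Ez_j(t)\le e^Lx_j^0,\qquad L=\log(6J^2)\le3\Lambda.\tag{4.1}$$

The same bound holds for $\mathbb Ex_j(t)$. By Jensen's inequality,

$$\mathbb E\int_{t_0}^T\Big(\frac{dt}t+\frac{dY_i}{Y_i}\Big)\le2\Lambda+L\le5\Lambda.\tag{4.2}$$

For the accelerated MART this gives $\mathbb E\ell_i\le5\Lambda(64+8\sqrt{m_iT})$. Taking all $v_i=1$ in (2.9) shows that $\sum_id_i\sqrt{m_i}\le\Gamma$. Lemma 4.2 now yields the stated bound.

For the accelerated EM-MART put $Q_i(t)=\sqrt{m_iy_i/Y_i(t)}$. Since $Y_i(t_0)\ge t_0m_iy_+/J\ge t_0^2m_iy_i$, we have $Q_i\le1/t_0$. Integration by parts gives

$$\int_{t_0}^TtQ_i\frac{dY_i}{Y_i}=-2\int_{t_0}^Tt\,dQ_i\le2+2\int_{t_0}^TQ_i\,dt.$$

With (4.2) it follows that

$$\mathbb E\ell_i\le320\Lambda+40+24\int_{2t_0}^T\mathbb EQ_i(t)\,dt.\tag{4.3}$$

It remains to bound the $Q_i$ jointly. By (2.7) and (3.5), the expected rate of change of $\log z_j$ is

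$$s_j^{-1}\sum_iP_{ij}\alpha_i(1-\eta_i\phi_i)-1\ \ge\ \tfrac34s_j^{-1}(P^T\alpha)_j-1.$$

Both $\alpha_i$ and $R_i|\lambda_i|$ are bounded by constants on bounded time intervals, so we may integrate and take expectations. By (4.1),

$$\tfrac34\,\mathbb E\int_{t_0}^t(P^T\alpha(\tau))_j\,d\tau\le s_j(t+L).\tag{4.4}$$

For $\tau\le t$, rule 1 gives $\alpha_i(\tau)\ge y_i\tau/(2Y_i(t))$. For $t\ge2t_0$ the integral of $\alpha_i$ is therefore at least $3t^2y_i/(16Y_i(t))$. By (4.4), the vector with entries $v_i=\mathbb E[y_i/Y_i(t)]$ satisfies

$$P^Tv\le9(t+L)t^{-2}s.$$

Jensen's inequality and (2.9) now give

$$\sum_id_i\,\mathbb EQ_i(t)\le\sum_id_i\sqrt{m_iv_i}\le3\Gamma\big(t^{-1/2}+\sqrt L\,t^{-1}\big).$$

Substitute this into (4.3) and apply Lemma 4.2. We obtain

$$\mathbb EW=O\big(Z\Lambda+\Gamma\sqrt T+\Gamma\Lambda^{3/2}\big).$$

Since $\Gamma\le Z$, this is (2.10). The count of operations is Lemma 4.1. ∎

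## V. The limits of ordered subset methods

Consider a consistent $N$-view system with a solution $\hat x$. Lemma 4.1 of [1], with $\gamma_j=1/N$, $\delta_n=N$ and unit row weights, says that an OSEM step with view $B_n$ satisfies

$$N\,KL(\hat x,x^k)-N\,KL(\hat x,x^{k+1})\ge N\sum_{i\in B_n}KL(y_i,(Px^k)_i).$$

Start from $x_j^0=y_+/(NJ)$ and choose the views independently and uniformly. The conditional expectation of the right side is then $KL(y,Px^k)$. Summing on $k$ and using convexity, we find that the mean $\bar x$ of $x^0,\dots,x^{K-1}$ satisfies

$$\mathbb E\,KL(y,P\bar x)\le y_+(\log J)/K.\tag{5.1}$$

We shall show that a broad class of methods can do little better.

A *step* is one forward projection or one backprojection of a real vector through one view. We consider methods that know $J$, $y$ and the blocks, and learn about $P$ only through steps. They may be adaptive and randomized, and may compute without limit between steps.

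The *record* of a pixel is the list of values it has received from backprojections. The record of row $i$ consists of its view, the datum $y_i$, and the list of values it has received from forward projections. Call a method *anonymous* if pixels, or rows, with equal records are given equal entries in every vector that it projects and in its nonnegative output.

A method is anonymous if it starts from a constant image and is built from projections through views, componentwise operations and scalar parameters. This covers OSEM and the rescaled methods of [1] with the views as blocks, under any relaxation schedule, momentum rule or line search. It does not cover methods that use pixel positions, random test vectors, or individually selected rows as in Section II.

**Theorem 5.1:** Let $1\le S\le N^2/5000$. For every anonymous method that takes at most $S$ steps there is a consistent $N$-view system, with $J\le2^{14}S^2$, on which its output $x$ satisfies

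$$\mathbb E\,KL(y,Px)\ge\frac{y_+}{5000\,S}\qquad\text{and}\qquad\mathbb E\,KL(Px,y)\ge\frac{y_+}{5000\,S}.$$

So (5.1) is optimal among anonymous methods in this range, up to the logarithm. Take $S=\lfloor N^2/5000\rfloor$ and $\varepsilon=1/(2N^2)$. An anonymous method then needs a number of passes of order $N$ on these systems, while Corollary 2.1 gives $O(\sqrt{N\log N})$.

The proof hides the links of a chain among the blocks, as is done for Euclidean finite sums [19]. The bookkeeping of equal records is that of colour refinement [20].

**The systems.** Let $q$ be the least power of two with $q^2\ge128S$. Then $q\ge16$, $q^2<512S$ and $3q\le N$. Put $M=q/16$. Let $F$ be the space of binary vectors of length $\log_2q$, with inner product modulo two.

The pixels are the quadruples $(l,a,b,c)$, with *level* $1\le l\le M$ and $a,b,c\in F$. Thus $J=q^4/16\le2^{14}S^2$. We identify a row with its set of pixels, and regard level $0$ as empty. We first construct $3q$ views.

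For $0\le l<M$, $e\in F$ and $\beta\in\{0,1\}$, the *link row* $A(l,e,\beta)$ consists of the pixels of level $l$ with $e\cdot b=\beta$ and the pixels of level $l+1$ with $e\cdot a\ne\beta$. The empty row $A(0,0,0)$ is omitted, and counts as zero in the sums below. The link row $A(M,e)$ is the whole of level $M$. The link rows with a given $e$ and a given parity of $l$ partition the pixels. This gives $2q$ views.

There are also $q$ *check views*. Each divides every level into $q$ rows, labelled by $F$. For each level $l$ choose a check view $n_l$, independently and uniformly.

- In view $n_l$, pixel $(l,a,b,c)$ lies in row $c$ if $a=b$, and in row $a$ if $a\ne b$.
- In every other check view it lies in row $c$.

In both cases each check row has $q^2$ pixels.

Let $y=P\hat x$, where $\hat x$ is the mean of two images. The first is constant, equal to $q^{-3}$. The second equals $1/q$ on the pixels $(l,0,0,c)$ and zero elsewhere. Then $y_i=1/q$ on all check rows. For $e\ne0$, we have $y_i=3/4$ on $A(0,e,1)$ and $y_i=1/4$ on $A(0,e,0)$. On all other link rows $y_i=1$. In particular, $y$ does not depend on the $n_l$.

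Let $\mathcal X_l$ be the space of images that are independent of $b$ on level $l$ and constant on each higher level. These spaces increase with $l$.

**Lemma 5.1:** With probability at least $1/3$ the output of the method lies in $\mathcal X_M$.

**Proof:** Let $\mathcal R_l$ be the space of vectors, indexed by the rows, with two properties. They agree on $A(l',e,0)$ and $A(l',e,1)$ whenever $l\le l'<M$ and $e\ne0$. Within each check view they are constant on the rows of each level above $l$. These spaces also increase with $l$, and $y\in\mathcal R_1$. We extend a vector defined on one view by zero.

Forward projection through any view maps $\mathcal X_l$ into $\mathcal R_l$. This holds because a nonzero $e$ splits $F$ in half and the check rows have equal size.

Backprojection of a vector in $\mathcal R_l$ through any view is constant on each level above $l$. On level $l$, a link view gives a function of $a$ alone, and a check view other than $n_l$ gives a function of $c$ alone. So the result lies in $\mathcal X_l$ unless the view is $n_l$. In that case it lies in $\mathcal X_{l+1}$, if $l<M$.

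Divide the run into stages, with stage $l$ ending at its first step through view $n_l$. The spaces $\mathcal X_l$ and $\mathcal R_l$ are defined by equalities between coordinates. By anonymity and induction on the steps, every vector projected in stage $l$ lies in one of them. If the run ends during stage $l$, the output lies in $\mathcal X_l$.

On the levels above $l$, the two kinds of check view act identically on these vectors. Hence the run through stage $l$ does not depend on $n_{l+1},\dots,n_M$.

Now fix the method's random numbers and $n_1,\dots,n_{l-1}$. The views tried in stage $l$ follow a fixed sequence until $n_l$ is met, and $n_l$ is still uniform. Call a stage *short* if it is completed in at most $q/2$ steps. Each stage is then short with probability at most $1/2$.

Since $S\le qM/8$, completing all $M$ stages requires at least $3M/4$ short ones. By Markov's inequality this has probability at most $2/3$. ∎

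**Lemma 5.2:** If $x\ge0$ lies in $\mathcal X_M$, then both $KL(y,Px)$ and $KL(Px,y)$ are at least $1/8$.

**Proof:** Let $U_l$ and $V_l$ be the sums of $x$ over the pixels of level $l$ with $a=0$ and with $b=0$, respectively, and let $V_0=0$. The mean of $(-1)^{e\cdot a}$ over $e$ is one for $a=0$ and zero otherwise. Therefore, for $0\le l<M$,

$$\frac1q\sum_{e\in F}\big[(Px)_{A(l,e,1)}-(Px)_{A(l,e,0)}\big]=U_{l+1}-V_l.\tag{5.2}$$

Let $i_l$ be the row of level $l$ labelled $0$ in view $n_l$. It contains every pixel of that level with $a=0$ and $b\ne0$, so $U_l-V_l\le(Px)_{i_l}$. Also $V_M=(Px)_{A(M,0)}/q$, because $x\in\mathcal X_M$. The sum of (5.2) over $l$ is thus

$$\sum_{l=1}^M(U_l-V_l)+V_M\le\sum_{l=1}^M(Px)_{i_l}+\frac1q(Px)_{A(M,0)}.\tag{5.3}$$

Define $\theta_i=1/(2q)$ on the rows $A(l,e,1)$, and $\theta_i=-1/(2q)$ on the rows $A(l,e,0)$ and on $A(M,0)$. Put $\theta_i=-1/2$ on the rows $i_l$, and $\theta_i=0$ elsewhere. Then (5.2) and (5.3) say that $\sum_i\theta_i(Px)_i\le0$.

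For $|\theta|\le1/2$ and $u\ge0$, both $KL(y_i,u)$ and $KL(u,y_i)$ are at least $y_i(\theta-\theta^2)-\theta u$. This is (3.3) with $a^*=u/y_i$ and $-\theta$ in place of $\theta$, and the case $u=0$ follows by taking limits. So both distances are at least $\sum_iy_i(\theta_i-\theta_i^2)$. From the values of $y$,

$$\sum_iy_i\theta_i\ge\frac14-\frac{M+1}{2q},\qquad\sum_iy_i\theta_i^2\le\frac{2qM+1}{4q^2}+\frac M{4q}.$$

For $M=q/16$ and $q\ge16$ the difference exceeds $1/8$. ∎

**Proof of Theorem 5.1:** Repeat each of the $3q$ views $\lfloor N/(3q)\rfloor\ge N/(6q)$ times. Bring the total to $N$ with views that consist of a single row containing all pixels. Lemma 5.1 remains valid when a step through any copy of $n_l$ is counted as a step through $n_l$, since a single-row view backprojects to a constant.

Now $y_+=NM$. By the two lemmas, the expectation of the smaller of the two distances, divided by $y_+$, is at least

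$$\frac13\cdot\frac18\cdot\frac N{6q}\cdot\frac1{NM}=\frac1{9q^2}>\frac1{5000\,S}.$$

This is an average over $n_1,\dots,n_M$, so the bound holds for some fixed choice of them. ∎

## VI. Proof of convergence of the accelerated algorithms

We return to the algorithms of Section II, with general $\gamma_j$, $x^0$ and $t_0$, and prove that $x(t)\to x^*$ almost surely. Both (2.6) and (2.7) preserve the log linear form

$$z_j=x_j^0\exp\big(\gamma_j(P^T\mu)_j\big),\qquad\mu\in\mathbb R^I.\tag{6.1}$$

The next lemma is the familiar argument that identifies the limit of SMART [1].

**Lemma 6.1:** If $\{z^k\}$ is a bounded sequence of the form (6.1) and $Pz^k\to Px^*$, then $z^k\to x^*$.

**Proof:** Pass to a subsequence converging to some $\hat z$. Then $P\hat z=Px^*$, so $\hat z$ minimizes $f$. By (6.1), the difference $D(x,z^k)-D(x,x^0)$ depends on $x$ only through $Px$. Therefore

$$D(\hat z,z^k)-D(x^*,z^k)=D(\hat z,x^0)-D(x^*,x^0)\ge0.$$

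Since $D(\hat z,z^k)\to0$, we have $D(x^*,z^k)\to0$ as well. Hence $\hat z=x^*$. ∎

By Section III, almost every path has $\sup_t\mathcal E(t)<\infty$, and on almost every path the integral in (3.11) remains finite as $t\to\infty$. Fix such a path.

Then $z(t)$ is bounded and $f(x(t))\to f(x^*)$, so $Px(t)\to Px^*$. By rule 1, $p_i\to(Px^*)_i>0$. Consequently $\rho_i$ is bounded and $\alpha_ip_i$ has a positive limit. It follows that

$$\int_{t_0}^\infty\phi_i(\tau)^2\,\frac{d\tau}\tau<\infty$$

for each $i$. By Kronecker's lemma, $t^{-1}\int_{t_0}^t\phi_i^2\,d\tau\to0$.

Recall that $(Pz)_i=p_iw_i$, and that $w_i$ is near one when $\phi_i$ is near zero. So the fraction of $[t_0,t]$ during which $Pz$ lies outside any given neighborhood of $Px^*$ tends to zero. By Lemma 6.1, the same is true of the fraction during which $z$ lies outside any given neighborhood of $x^*$. Since $z$ is bounded, its average (2.1) converges to $x^*$. The proof of Theorem 2.1 is complete.
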